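\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\Tan}{\mathsf{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Div}{div}

\title{Anderson Mixing in the Wasserstein Space of Arbitrary Measures}
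\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson mixing for fixed-point problems on probability distributions is known to converge locally on the Bures--Wasserstein manifold of nondegenerate Gaussians. The existing proof rests on an upper curvature bound and a positive injectivity radius, and the full Wasserstein space has neither. We prove the residual estimate for arbitrary measures with finite second moment, with explicit constants, for a form of the method that carries its history along the values of the operator. The operator needs only a compact, contractive differential at the fixed point. This covers the Gaussian setting, Langevin flows in superquadratic potentials and mean-field Gibbs maps. For noncompact differentials, such as that of the barycenter iteration, we prove convergence of the original Riemannian method on smooth periodic densities. In both cases recent Euclidean rate bounds that are strictly better than the Picard rate remain valid.
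\end{abstract}

\section{Introduction}

Stationary laws of diffusions, mean-field equilibria and Wasserstein barycenters all solve equations $G(\rho_*)=\rho_*$ in the space $\PP$ of probability measures with finite second moment. The natural metric for such problems is
\[
W_2^2(\mu,\nu)=\min\{\E|X-Y|^2:\ X\sim\mu,\ Y\sim\nu\}.
\]
When the contraction factor $\kappa$ of $G$ is near one, the Picard iteration $\rho_{k+1}=G(\rho_k)$ is slow, and one would like to apply Anderson mixing \cite{anderson}.

In a linear space the local behavior of this method is well studied. Toth and Kelley \cite{tk} proved convergence under a bound on the mixing coefficients, and Evans et al.\ \cite{evans} quantified the gain of a single step. Rates strictly below $\kappa$ were obtained by Garner, Lerman and Zhang \cite{glz}, by Lerman and Zhang \cite{lz}, and by Quartz, Liu and De Sterck \cite{qld}. The last two works need differentiability only at the fixed point. Li and Bao \cite{libao} introduced Riemannian Anderson Mixing (RAM) for manifolds of bounded curvature. On the side of measures, momentum methods are studied in \cite{cltw}, and fixed-point acceleration on neural Wasserstein manifolds is the subject of \cite{neural}.

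The closest work to ours is that of Aksenov, Eigel and Oster \cite{aeo}. Their main theorem concerns RAM on centered Gaussians near a nondegenerate fixed point. With memory $m$, relaxation $\beta_k$ and least-squares gain $\theta_k\le1$, the residuals satisfy
\begin{equation}\label{eq:aeo}
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+\sum_{i=0}^{\min\{m,k\}}\cO(\|r_{k-i}\|^2).
\end{equation}
They leave arbitrary distributions open, and point out that the curvature and injectivity bounds behind \eqref{eq:aeo} fail there. Nor can the Hilbert space theory simply be applied in a chart, because the optimal map from a fixed measure is not a Lipschitz function of its target \cite{gigli}.

\medskip
\textbf{Contributions:}
We remove the restriction to Gaussians. Our method, Wasserstein Anderson Mixing (WAM), transports the history along the values $G(\rho_k)$ instead of along the iterates $\rho_k$.

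\begin{theorem}[Convergence of WAM (informal statement)]
Let $\rho_*\in\PP$ be any fixed point of $G$ at which $G$ has a compact differential of norm at most $\kappa<1$. Then WAM converges linearly from every measure in a $W_2$-ball around $\rho_*$, and $\|r_k\|=W_2(\rho_k,G(\rho_k))$ satisfies
\[
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+o\Big(\max_{0\le i\le\min\{m,k\}}\|r_{k-i}\|\Big).
\]
Under a quantitative form of the hypothesis, which holds in the setting of \cite{aeo}, the remainder is quadratic as in \eqref{eq:aeo}.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. Neither the fixed point nor the iterates need densities. Theorem~\ref{thm:ram} complements it in two ways: it allows noncompact differentials, and it concerns RAM itself, on smooth densities on the torus. Its proof also gives \eqref{eq:aeo} for Gaussians without the restriction on the relaxation that is implicit in \cite{aeo}. Corollary~\ref{cor:fast} carries the accelerated rate of \cite{lz} over to both settings. To our knowledge, these are the first convergence results for Anderson mixing in the Wasserstein geometry beyond finite-dimensional families of measures.

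\medskip
\textbf{Limitations:}
The results are local, assume exact optimal couplings, and use the bound on the coefficients imposed in the implementation of \cite{aeo}. For Langevin flows of general measures on $\R^d$ we verify the hypothesis only for superquadratic potentials. The Ornstein--Uhlenbeck flow is covered only on Gaussians. Theorem~\ref{thm:ram} needs an initial error that is small in a Sobolev norm of high order, uses the identity vector transport, and has remainder exponent $2-\varepsilon$. We report no numerical experiments.

\medskip
\textbf{Outline:}
Section~\ref{sec:am} reviews the linear and Riemannian methods. Section~\ref{sec:geom} contains the geometric estimate that replaces the curvature bound, and defines WAM. Section~\ref{sec:conv} states the convergence results and gives examples. The proofs are in the appendix.

\section{Anderson mixing in Hilbert space and on Riemannian manifolds}\label{sec:am}

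Throughout we fix a memory $m\ge1$, a coefficient bound $M_\Gamma>0$ and relaxation parameters $\beta_k\in(0,1]$ with $\inf_k\beta_k>0$. We write $\Delta z_j=z_{j+1}-z_j$ and $m_k=\min\{m,k\}$. Given residuals $r_j$ in a Hilbert space, the method chooses
\begin{equation}\label{eq:ls}
(\gamma_j)\in\operatorname*{arg\,min}_{\max_j|\gamma_j|\le M_\Gamma}\Big\|r_k-\sum_{j=k-m_k}^{k-1}\gamma_j\Delta r_j\Big\|,
\qquad \bar r_k=r_k-\sum_{j=k-m_k}^{k-1}\gamma_j\Delta r_j .
\end{equation}
An unconstrained minimizer that obeys the bound, as assumed in \cite[Assumption 4.3]{aeo}, also solves \eqref{eq:ls}. For an operator on a Hilbert space one takes $r_j=G(x_j)-x_j$ and
\begin{equation}\label{eq:am}
x_{k+1}=x_k-\sum_j\gamma_j\Delta x_j+\beta_k\bar r_k=\sum_{i=k-m_k}^k\alpha_i(x_i+\beta_kr_i).
\end{equation}
The weights satisfy $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le\Lambda:=1+2mM_\Gamma$. The iteration stops if $r_k=0$. We use the notation
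\[
\theta_k=\frac{\|\bar r_k\|}{\|r_k\|}\le1,\qquad
\hat r_k=\max_{0\le i\le m_k}\|r_{k-i}\|,\qquad
q_k=1-\beta_k+\kappa\beta_k,\qquad q=\sup_kq_k<1 .
\]

On a manifold one writes $G(x)=\Exp_x(-F(x))$ and $r_k=-F(x_k)$. RAM moves the earlier steps $v_j$ and the residual differences to the tangent space at $x_k$ by a vector transport, solves \eqref{eq:ls} there, and sets
\begin{equation}\label{eq:ram}
v_k=-\sum_j\gamma_jv_j+\beta_k\bar r_k,\qquad x_{k+1}=\Exp_{x_k}(v_k).
\end{equation}
The proof of \eqref{eq:aeo} in \cite{aeo} assumes that $G$ is contractive and that $F$ has a Lipschitz Jacobian and is bi-Lipschitz with constants $L_1<L_2$. The radius of convergence given there is positive only if $\beta>(L_2-L_1)/((1-\kappa)L_2)$.

\section{The Wasserstein space of arbitrary measures}\label{sec:geom}

\subsection{Geometric notions}

For a random vector let $\|X\|^2=\E|X|^2$. A pair $(X,Y)$ is \emph{optimal} if $\|X-Y\|=W_2(\Law X,\Law Y)$. By the gluing lemma \cite{ags}, we may always enlarge the probability space and add a random vector that has a prescribed coupling with an existing one.

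Fix $\rho_*\in\PP$. A \emph{regular field} is a globally Lipschitz gradient $a=\nabla\phi$ on $\R^d$. The tangent space $\Tan$ is the closure of the regular fields in $L^2(\rho_*;\R^d)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. By cutoff and mollification it is also the closure of $\nabla C_c^\infty$. We set $\Exp_\rho(v)=(\Id+v)_\sharp\rho$ and $\Exp=\Exp_{\rho_*}$. Clearly $W_2(\Exp u,\Exp v)\le\|u-v\|$.

If $Z\sim\rho_*$, then $\iota_Z:u\mapsto u(Z)$ embeds $\Tan$ isometrically in the space of random vectors. For each $\rho$ we select an optimal pair $(Z,Z+V)$ with laws $\rho_*,\rho$ and define
\[
\Log\rho=\iota_Z^*V\in\Tan,\qquad\text{so that}\quad\|\Log\rho\|\le W_2(\rho,\rho_*).
\]
If $\rho_*$ has a density, $\Id+\Log\rho$ is the Brenier map. For a regular field $a=\nabla\phi$ and any pair $(Z,V)$ with $Z\sim\rho_*$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
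\big|\E\phi(Z+V)-\E\phi(Z)-\langle a,\iota_Z^*V\rangle\big|\le\tfrac12\Lip(a)\|V\|^2 .
\end{equation}

\subsection{Properties in the neighborhood of an arbitrary distribution}

A composition of optimal couplings is in general far from optimal, even between measures that are very close. The next theorem shows that this defect is of higher order for measures that lie approximately in regular directions from $\rho_*$. The measures themselves may be singular.

\begin{theorem}\label{thm:flat}
Let $t>0$, $0\le\ell\le1/(14m)$ and $0\le j\le m$. Let $a_0,\dots,a_j$ be regular fields with $\|a_i\|\le t$ and $\Lip(a_i)\le\ell$. Let $Y_0,\dots,Y_j$ be random vectors such that every pair $(Y_i,Y_{i+1})$ is optimal and
\[
W_2(\Law Y_i,\Exp a_i)\le2t\ell\qquad(0\le i\le j).
\]
If $Z\sim\rho_*$ satisfies $\|Y_0-Z-a_0(Z)\|\le2t\ell$, then
\[
\|Y_i-Z-a_i(Z)\|\le14\,m\,t\ell\qquad(0\le i\le j).
\]
\end{theorem}

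Such a $Z$ exists by gluing. The proof is in Appendix~\ref{app:flat}.

\subsection{Construction of the vector transport}

Theorem~\ref{thm:flat} need not apply to the iterates. They can be arbitrary at the start, and extrapolation can amplify their irregular part. It does apply to the values of an operator with compact differential. We therefore couple consecutive values optimally and attach each iterate to its own value. The result is Algorithm~\ref{alg:wam}.

\begin{algorithm}[ht]
\caption{Wasserstein Anderson Mixing (WAM)}\label{alg:wam}
\begin{algorithmic}[1]
\REQUIRE $\rho_0\in\PP$, memory $m$, bound $M_\Gamma$, relaxation parameters $\beta_k$.
\FOR{$k=0,1,\dots$}
\STATE Choose $Y_k\sim G(\rho_k)$, with $(Y_{k-1},Y_k)$ optimal if $k\ge1$.
\STATE Choose $X_k\sim\rho_k$ with $(X_k,Y_k)$ optimal, and set $r_k=Y_k-X_k$. Stop if $r_k=0$.
\STATE Compute $(\gamma_j)$ and $\bar r_k$ from \eqref{eq:ls}.
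\STATE Set $X_k^+=X_k-\sum_j\gamma_j\Delta X_j+\beta_k\bar r_k$ and $\rho_{k+1}=\Law X_k^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By construction $\|r_k\|=W_2(\rho_k,G(\rho_k))$. Only the law of $X_k^+$ is kept, and $X_{k+1}$ is a newly coupled copy. If the measures $G(\rho_k)$ have densities, the stored random vectors are vector fields over $G(\rho_k)$, and line~2 composes them with an optimal map. This is the vector translation of \cite[Section 3.3]{aeo}, taken along a different path and without a projection. On Dirac measures the algorithm reduces to \eqref{eq:am}.

\section{Anderson mixing on Wasserstein space}\label{sec:conv}

\subsection{Convergence}

Let $G$ map a $W_2$-neighborhood of $\rho_*$ into $\PP$, with $G(\rho_*)=\rho_*$.

\begin{assumption}\label{as:main}
There is a compact linear operator $J$ on $\Tan$ with $\|J\|\le\kappa<1$ such that
\[
W_2\big(G(\rho),\Exp(J\Log\rho)\big)=o\big(W_2(\rho,\rho_*)\big)\qquad\text{as }\rho\to\rho_* .
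\]
\end{assumption}

To state explicit constants, we call a nondecreasing function $\omega:(0,t_0]\to[0,\infty)$ with $\omega(0+)=0$ a \emph{modulus} of $G$ if the following hold for all $t\le t_0$.
\begin{itemize}
\item[(a)] If $W_2(\rho,\rho_*)\le t$, then $W_2(G(\rho),\Exp(J\Log\rho))\le t\omega(t)$.
\item[(b)] If $\|v\|\le t$, then each of $Jv$ and $J^*v$ lies within $t\omega(t)$ of a regular field with Lipschitz constant at most $\omega(t)$.
\end{itemize}
Under Assumption~\ref{as:main} a modulus always exists. Moreover, the bound $\|J\|\le\kappa$ is automatic when $G$ is a $\kappa$-contraction. Both facts are proved in Lemma~\ref{lem:modulus}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, let $\omega$ be a modulus, and put $D=6\Lambda/(1-\kappa)$. Choose $\bar q\in(q,1)$ and $\delta\in(0,t_0/D]$ such that
\begin{equation}\label{eq:small}
12\,mD\,\omega(D\delta)\le(\bar q-q)\,\bar q^{\,m}.
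\end{equation}
Let $\rho_0\in\PP$ satisfy $W_2(\rho_0,\rho_*)\le\delta/2$. Then, for every choice of couplings and minimizers in Algorithm~\ref{alg:wam} and every $k$,
\begin{gather}
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+12\,mD\,\hat r_k\,\omega(D\hat r_k),\label{eq:main}\\
\tfrac{1-\kappa}{2}\,W_2(\rho_k,\rho_*)\le\|r_k\|\le\bar q^{\,k}\|r_0\|.\label{eq:linear}
\end{gather}
Moreover $\limsup_kW_2(\rho_k,\rho_*)^{1/k}\le q$. If $\omega(t)=Kt$, the remainder in \eqref{eq:main} is $12mKD^2\hat r_k^2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:flat} shows that the stored pairs $(X_i,Y_i)$ lie near the graph of one affine map on random vectors. For the new residual only an upper bound is needed, and any coupling supplies one. This is why $\Exp$ need not be injective.

\subsection{Convergence of RAM for noncompact differentials}

Compactness can be traded for smoothness of the data. In this subsection $\rho_*$ and $\rho$ are smooth positive probability densities on $\mathbb T^d=\R^d/\mathbb Z^d$, and $\Tan$ is the closure in $L^2(\rho_*)$ of the gradients of smooth periodic functions. These gradients are tangent at every $\rho$. Hence \eqref{eq:ls} and \eqref{eq:ram} define RAM with the identity as vector transport, the choice that \cite{aeo} advocates in practice. The problem \eqref{eq:ls} and the quantities $\|r_k\|$ and $\theta_k$ now use the norm of $L^2(\rho_k)$.

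Let $|f|_s=\|(1-\Delta)^{s/2}f\|_{L^2}$ denote the Sobolev norms, and fix an integer $n>d/2+1$. Let $e(\rho)$ be the gradient field with $-\Div(\rho_*e(\rho))=\rho-\rho_*$.

\begin{assumption}\label{as:tame}
For $|\rho-\rho_*|_n$ small, $F(\rho)$ is a smooth gradient field, and there is a linear operator $J$ on $\Tan$ with $\|J\|\le\kappa<1$ and
\begin{equation}\label{eq:B1}
\|F(\rho)-(\Id-J)e(\rho)\|_{L^2(\rho_*)}\le C|\rho-\rho_*|_n^2 .
\end{equation}
There is a constant $A$, and for every integer $s\ge n$ there are $C_s,\delta_s>0$, such that
\begin{equation}\label{eq:B2}
|F(\rho)|_{s+1}\le A|\rho-\rho_*|_s+C_s|\rho-\rho_*|_n\qquad\text{if }|\rho-\rho_*|_n\le\delta_s .
\end{equation}
\end{assumption}

The constant $A$ may be large, but it must not depend on $s$. Contractivity is required only of $J$, and only in the tangent norm.

\begin{theorem}\label{thm:ram}
Let Assumption~\ref{as:tame} hold and let $\varepsilon\in(0,1)$. There are $s,\delta,C>0$ such that RAM is well defined for all $k$ from every smooth $\rho_0$ with $|\rho_0-\rho_*|_s\le\delta$, and
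\begin{equation}\label{eq:ramest}
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+C\hat r_k^{\,2-\varepsilon},\qquad W_2(\rho_k,\rho_*)\le C\|r_k\|.
\end{equation}
Moreover $|\rho_k-\rho_*|_n\to0$ and $\limsup_kW_2(\rho_k,\rho_*)^{1/k}\le q$.
\end{theorem}

The proof is in Appendix~\ref{app:ram}. The least-squares problem controls only a weak norm, so strong norms may grow exponentially. Their growth rate does not depend on $s$, and interpolation then forces $|\rho_k-\rho_*|_n$ to decay. This use of tame estimates is borrowed from Nash--Moser theory \cite{hamilton}.

\subsection{Acceleration}

Both theorems can be turned into a rate below $\kappa$. The constant below, and the argument in a linear space, are due to Lerman and Zhang \cite[Theorem 3.1]{lz}. What we add is that they apply in Wasserstein space.

\begin{corollary}\label{cor:fast}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:ram}, let $\beta_k=1$ and $\kappa>0$. Let $p(z)=\sum_{j=0}^lp_jz^j$ be a real polynomial with $1\le l\le m$, $p(1)=1$ and $|p_0+\dots+p_j|\le M_\Gamma$ for $j<l$. Put
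\[
\eta=\kappa^{-l}\max\{\|p(J)\|,|p(0)|\},\qquad
\sigma^2=\kappa^{-2l}\sum_{i=0}^{l-1}\Big(\sum_{j>i}|p_j|\kappa^j\Big)^2,
\]
and let $c$ be the largest $u\in[0,1]$ with $u\le\eta+\sigma\sqrt{1-u^2}$. If $\eta<1$, then
\[
\limsup_kW_2(\rho_k,\rho_*)^{1/k}\le\kappa\,c^{1/(l+1)}<\kappa .
\]
\end{corollary}

The proof is in Appendix~\ref{app:fast}. Suppose that $J$ is self-adjoint and $M_\Gamma\ge1$. Then $p(z)=(2z^2-\kappa^2)/(2-\kappa^2)$ qualifies for $m\ge2$. If also $J\succeq0$, then $p(z)=(2z-\kappa)/(2-\kappa)$ qualifies for every $m\ge1$.

\subsection{Examples of operators}

The propositions of this subsection are proved in Appendix~\ref{app:examples}.

\subsubsection{Operators on Gaussians}

Let $G$ act on covariance matrices near $\Sigma_*\succeq\lambda\Id$, where $\lambda>0$, and identify $\Sigma$ with $\mathcal N(0,\Sigma)$. Under the hypotheses of \cite{aeo}, $G$ is a contraction with Lipschitz derivative. So for some $L,t_0$ and some operator $J_0$ on symmetric linear fields with $\|J_0\|\le\kappa$,
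\begin{equation}\label{eq:gauss}
W_2\big(G(\Sigma),\Exp(J_0\Log\Sigma)\big)\le L\,W_2^2(\Sigma,\Sigma_*)\qquad\text{if }W_2(\Sigma,\Sigma_*)\le t_0 .
\end{equation}

\begin{proposition}\label{prop:gauss}
If \eqref{eq:gauss} holds, then the extension $\rho\mapsto G(\int xx^\top\dd\rho)$ satisfies Assumption~\ref{as:main} with modulus $\omega(t)=(L+\kappa/\sqrt\lambda)\,t$.
\end{proposition}

Thus Theorem~\ref{thm:main} covers every operator treated by the main theorem of \cite{aeo}, with a quadratic remainder. The dimension and the largest eigenvalue of $\Sigma_*$ enter only through $L$ and $t_0$. For RAM on Gaussians, see Remark~\ref{rem:bw}.

\subsubsection{Langevin dynamics}

Let $\rho_*\propto e^{-U}$, and let $G(\rho)$ be the law at a fixed time $\tau>0$ of
\[
\mathrm dX_t=-\nabla U(X_t)\dd t+\sqrt2\dd B_t,\qquad X_0\sim\rho .
\]
This is the time-$\tau$ map of the gradient flow of $\operatorname{KL}(\cdot|\rho_*)$.

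\begin{proposition}\label{prop:langevin}
Let $U\in C^\infty(\R^d)$ and suppose that, for some $b,c,C>0$,
\[
\nabla^2U(x)\succeq(c|x|^b-C)\Id,\qquad|\nabla^3U(x)|\le C(1+|x|^b).
\]
Then Assumption~\ref{as:main} holds with a modulus $\omega(t)=Kt$ and $0\preceq J\preceq e^{-\lambda\tau}\Id$, where $\lambda>0$ is the spectral gap. The Picard iteration has root-linear factor at least $e^{-\lambda\tau}$ whenever $\int g\dd\rho_0\ne0$ for an eigenfunction $g$ belonging to $\lambda$.

On $\mathbb T^d$, Assumption~\ref{as:tame} holds for every smooth $U$, with the same bounds on $J$.
\end{proposition}

Convexity is not needed; the double well $U(x)=(|x|^2-1)^2$ is an example. For $\beta_k=1$ and $M_\Gamma\ge1$, Corollary~\ref{cor:fast} shows that WAM beats the factor $e^{-\lambda\tau}$ for every memory and every nearby initial measure, including discrete ones.

\subsubsection{Mean-field equilibria}

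\begin{proposition}\label{prop:gibbs}
Let $U\in C^2(\R^d)$ with $\nabla^2U\succeq\lambda\Id$, and let $\Psi\in C_b^2(\R^d)$ with $\|\nabla^2\Psi\|\le\mu<\lambda/2$. The nonlinear operator $G(\rho)\propto\exp(-U-\Psi*\rho)$ has a unique fixed point. It satisfies Assumption~\ref{as:main} there with $\kappa=\mu/(\lambda-\mu)$.
\end{proposition}

\subsubsection{Wasserstein barycenters}

Let $\nu_1,\dots,\nu_N$ be smooth positive densities on $\mathbb T^d$, with weights $\pi_i>0$ that sum to one. The iteration of \cite{alvarez} corresponds to $F(\rho)=\sum_i\pi_i(\Id-T_\rho^{\nu_i})$, where $T_\rho^{\nu_i}$ is the optimal map.

\begin{proposition}\label{prop:bary}
Suppose that $\rho_*$ is smooth and positive and that $F(\rho_*)=0$. Let $\lambda_i>0$ be the minimum over $\mathbb T^d$ of the smallest eigenvalue of $\nabla T_{\rho_*}^{\nu_i}$. Then Assumption~\ref{as:tame} holds with $0\preceq J\preceq(1-\sum_i\pi_i\lambda_i)\Id$.
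\end{proposition}

Smoothness of $\rho_*$ is a hypothesis here. It holds by construction if $\nu_i=\Exp_{\rho_*}(u_i)$ for a smooth positive $\rho_*$ and smooth gradient fields with $\sum_i\pi_iu_i=0$ and $\Id+\nabla u_i\succ0$.

\subsection{Complexity analysis}

A step of WAM requires one evaluation of $G$, two optimal couplings regardless of $m$, and a quadratic program in $m$ variables. No projection onto a tangent space is computed. For nondegenerate Gaussians, every stored vector is a $d\times d$ matrix applied to one standard normal vector, and scalar products are Frobenius products. Apart from $G$ and the quadratic program, a step then costs $\cO(d^3+m^2d^2)$ operations and uses $\cO(md^2)$ memory.

\section{Conclusion and outlook}

The local theory of Anderson mixing extends to Wasserstein space without a curvature bound or an injectivity radius. With a compact differential it holds on a full metric ball, and without compactness it holds for sufficiently smooth data. Convergence on a full ball remains open for Langevin flows with quadratic potentials. The effect of inexact couplings also remains to be studied.

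\begin{thebibliography}{99}\small
\bibitem{aeo} V.~Aksenov, M.~Eigel, M.~Oster. Anderson mixing in Bures Wasserstein space of Gaussian measures. arXiv:2601.22038, 2026.
\bibitem{neural} V.~Aksenov, S.~Gutierrez Hernandez. Fixed-point acceleration on Neural Wasserstein manifolds. arXiv:2611.09723, 2026.
\bibitem{alvarez} P.~C.~\'Alvarez-Esteban, E.~del Barrio, J.~A.~Cuesta-Albertos, C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441, 2016.
\bibitem{ags} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{anderson} D.~G.~Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM} 12, 1965.
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bm} S.~Balakrishnan, T.~Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.
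\bibitem{cek} G.~Carlier, K.~Eichinger, A.~Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. arXiv:2012.10701, 2020.
\bibitem{cltw} S.~Chen, Q.~Li, O.~Tse, S.~J.~Wright. Accelerating optimization over the space of probability measures. arXiv:2310.04006, 2023.
\bibitem{cordero} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I} 329, 1999.
\bibitem{dm} B.~Dacorogna, J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1990.
\bibitem{el} K.~D.~Elworthy, X.-M.~Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{evans} C.~Evans, S.~Pollock, L.~G.~Rebholz, M.~Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). \emph{SIAM J. Numer. Anal.} 58, 2020.
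\bibitem{glz} C.~Garner, G.~Lerman, T.~Zhang. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490, 2023.
\bibitem{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54, 2011.
\bibitem{hamilton} R.~S.~Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.} 7, 1982.
\bibitem{lz} G.~Lerman, T.~Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
\bibitem{libao} Z.~Li, C.~Bao. Riemannian Anderson mixing methods for minimizing $C^2$-functions on Riemannian manifolds. arXiv:2309.04091, 2023.
\bibitem{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52, 2024.
\bibitem{qld} T.~Quartz, J.~Liu, H.~De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
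\bibitem{rw} M.~R\"ockner, F.-Y.~Wang. Supercontractivity and ultracontractivity for (non-symmetric) diffusion semigroups on manifolds. \emph{Forum Math.} 15, 2003.
\bibitem{taylor} M.~E.~Taylor. \emph{Partial Differential Equations III}. 2nd ed., Springer, 2011.
\bibitem{tk} A.~Toth, C.~T.~Kelley. Convergence analysis for Anderson acceleration. \emph{SIAM J. Numer. Anal.} 53, 2015.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

Stability bounds of the following kind are known \cite{manole,bm}. We include the short proof.

\begin{lemma}\label{lem:stab}
Let $a$ be a regular field with $\Lip(a)\le\ell<1$, and let $S=\Id+a$. Every optimal pair $(Y,Y')$ with laws $\nu,\nu'\in\PP$ satisfies
\[
\|Y'-S(Y)\|\le\sqrt{\tfrac{1+\ell}{1-\ell}}\;W_2(\nu',S_\sharp\nu).
\]
\end{lemma}

\begin{proof}
We have $S=\nabla\varphi$, where $\varphi$ is $(1-\ell)$-strongly convex with $(1+\ell)$-Lipschitz gradient. In particular $S$ is a bijection. The function $\Phi(y,y')=\varphi(y)+\varphi^*(y')-y\cdot y'$ is the Bregman divergence of $\varphi^*$ between $y'$ and $S(y)$. Hence
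\[
\frac{|y'-S(y)|^2}{2(1+\ell)}\le\Phi(y,y')\le\frac{|y'-S(y)|^2}{2(1-\ell)} .
\]
An optimal pair minimizes $\E\Phi$ among the couplings of $\nu$ and $\nu'$. Compare it with a coupling $(\tilde Y,\tilde Y')$ for which $(S(\tilde Y),\tilde Y')$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $\nu_i=\Law Y_i$. Fix $i<j$ and put $a=a_{i+1}-a_i$ and $S=\Id+a$. Then $\Lip(a)\le2\ell\le1/7$ and
\[
\|Z+a_{i+1}(Z)-S(Z+a_i(Z))\|=\|a(Z)-a(Z+a_i(Z))\|\le2t\ell .
\]
The triangle inequality through $\Exp a_{i+1}$ and $S_\sharp\Exp a_i$ gives $W_2(\nu_{i+1},S_\sharp\nu_i)\le(2+2+\frac{16}7)t\ell$. By Lemma~\ref{lem:stab},
\[
\|Y_{i+1}-S(Y_i)\|\le\sqrt{4/3}\cdot\tfrac{44}{7}\,t\ell\le8t\ell .
\]
The errors $E_i=Y_i-Z-a_i(Z)$ satisfy
\[
E_{i+1}=E_i+\big(Y_{i+1}-S(Y_i)\big)+\big(a(Y_i)-a(Z)\big).
\]
If $\|E_i\|\le t$, then $\|Y_i-Z\|\le2t$ and the last term has norm at most $4t\ell$. Induction gives $\|E_i\|\le(2+12i)t\ell\le14mt\ell\le t$.
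\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:modulus}
Every compact $J$ satisfies (b) for some nondecreasing $\omega$ with $\omega(0+)=0$. Under Assumption~\ref{as:main} a modulus exists. If $G$ has the expansion in Assumption~\ref{as:main} and is a $\kappa$-contraction, then $\|J\|\le\kappa$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, the images of the unit ball under $J$ and $J^*$ have a finite $\epsilon$-net of regular fields. Let $K_\epsilon\ge1$ bound their Lipschitz constants. By scaling, (b) holds with $\omega(t)=2\inf_\epsilon\max\{\epsilon,tK_\epsilon\}$. To obtain (a) as well, add the supremum of $W_2(G(\rho),\Exp(J\Log\rho))/W_2(\rho,\rho_*)$ over $0<W_2(\rho,\rho_*)\le t$.

Let $a$ be regular and $\epsilon\Lip(a)<1$. By Lemma~\ref{lem:stab}, the map $\Id+\epsilon a$ induces the only optimal coupling of $\rho_*$ and $\Exp(\epsilon a)$. So $\Log\Exp(\epsilon a)=\epsilon a$ and $W_2(\Exp(\epsilon a),\rho_*)=\epsilon\|a\|$. By density, $W_2(\Exp(\epsilon w),\rho_*)=\epsilon\|w\|+o(\epsilon)$ for every $w\in\Tan$. Apply the contraction property to $\Exp(\epsilon a)$ and $\rho_*$ and let $\epsilon\to0$. This gives $\|Ja\|\le\kappa\|a\|$.
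\end{proof}

The next lemma extends the expansion of $G$ from optimal couplings to all couplings.

\begin{lemma}\label{lem:any}
Let $Z\sim\rho_*$ and $\bJ=\iota_ZJ\iota_Z^*$, so that $\|\bJ\|\le\kappa$. If $\|V\|\le t\le t_0$ and $\rho=\Law(Z+V)$, then
\[
\|\bJ V-(J\Log\rho)(Z)\|\le3t\omega(t),\qquad W_2\big(G(\rho),\Law(Z+\bJ V)\big)\le4t\omega(t).
\]
\end{lemma}

\begin{proof}
Put $w=\iota_Z^*V-\Log\rho$. Since $W_2(\rho,\rho_*)\le t$, we have $\|w\|\le2t$. Apply \eqref{eq:taylor} to $(Z,V)$ and to the pair that defines $\Log\rho$. The expectations agree, so $|\langle a,w\rangle|\le\Lip(a)t^2$ for every regular $a$. Given $u\in\Tan$ with $\|u\|=t$, choose $a$ near $J^*u$ as in (b). Then
\[
|\langle u,Jw\rangle|\le|\langle a,w\rangle|+\|J^*u-a\|\,\|w\|\le3t^2\omega(t).
\]
This is the first claim. The second follows from it and (a).
\end{proof}

\begin{lemma}\label{lem:root}
Let $0\le\zeta<1$ and $l\ge1$. If numbers $x_k\ge0$ satisfy $x_{k+l}\le\zeta^lx_k+\epsilon_k\max_{0\le i\le m}x_{k-i}$ for large $k$, where $\epsilon_k\to0$, then $\limsup_kx_k^{1/k}\le\zeta$.
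\end{lemma}

\begin{proof}
Let $\zeta<z<1$. Eventually $\epsilon_k\le(z^l-\zeta^l)z^m$. From that index on, a bound $x_k\le Cz^k$ on $m+l$ consecutive terms propagates by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:small}, $\omega(D\delta)\le(1-\kappa)/(72m)$. If $W_2(\rho,\rho_*)\le D\delta$, then (a) gives $W_2(G(\rho),\rho_*)\le\frac{1+\kappa}2W_2(\rho,\rho_*)$, and therefore
\begin{equation}\label{eq:equiv}
\tfrac{1-\kappa}2W_2(\rho,\rho_*)\le W_2(\rho,G(\rho))\le2W_2(\rho,\rho_*).
\end{equation}
So $\|r_0\|\le\delta$ and \eqref{eq:linear} holds for $k=0$. As in \cite{tk} we argue by induction, and assume \eqref{eq:linear} up to index $k$. Put
\[
t=\frac{2\hat r_k}{1-\kappa},\qquad t'=3\Lambda t=D\hat r_k\le D\delta .
\]
Below, $i$ ranges over $k-m_k,\dots,k$. For these indices $W_2(\rho_i,\rho_*)\le t$.

\emph{Step 1: a common representation of the values.}
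Let $w_i=J\Log\rho_i$. By (b) there are regular fields $a_i$ with $\Lip(a_i)\le\omega(t)$ and $\|a_i-w_i\|\le t\omega(t)$. Then $\|a_i\|\le(\kappa+\omega(t))t\le t$, and (a) gives $W_2(G(\rho_i),\Exp a_i)\le2t\omega(t)$. Apply Theorem~\ref{thm:flat} to the chain $Y_{k-m_k},\dots,Y_k$ with $\ell=\omega(t)$. We obtain a single $Z\sim\rho_*$ such that
\[
\|Y_i-Z-w_i(Z)\|\le15mt\,\omega(t),\qquad\|Y_i-Z\|\le2t .
\]

\emph{Step 2: an affine relation.}
Let $V_i=X_i-Z$. Then $\|V_i\|\le\|r_i\|+2t\le3t$, and Lemma~\ref{lem:any} gives $\|\bJ V_i-w_i(Z)\|\le9t\omega(3t)$. Hence
\begin{equation}\label{eq:affine}
r_i=(\bJ-\Id)V_i+\xi_i,\qquad\|\xi_i\|\le24mt\,\omega(3t).
\end{equation}

\emph{Step 3: the new residual.}
With the weights from \eqref{eq:am}, put
\[
V^+=X_k^+-Z=\sum_i\alpha_iV_i+\beta_k\bar r_k=\sum_i\alpha_i\big((1-\beta_k)V_i+\beta_k(Y_i-Z)\big).
\]
Then $W_2(\rho_{k+1},\rho_*)\le\|V^+\|\le t'$. Since $\bar r_k=\sum_i\alpha_ir_i$, equation \eqref{eq:affine} yields
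\begin{equation}\label{eq:plus}
(\bJ-\Id)V^+=\big((1-\beta_k)\Id+\beta_k\bJ\big)\bar r_k-\sum_i\alpha_i\xi_i .
\end{equation}
The last sum has norm at most $8mt'\omega(t')$. By Lemma~\ref{lem:any},
\begin{align*}
\|r_{k+1}\|=W_2\big(\Law(Z+V^+),G(\rho_{k+1})\big)
&\le\|(\bJ-\Id)V^+\|+4t'\omega(t')\\
&\le q_k\|\bar r_k\|+12mt'\omega(t').
\end{align*}
This is \eqref{eq:main}.

\emph{Step 4: closing the induction.}
We have $\hat r_k\le\bar q^{\,k-m}\|r_0\|$. So \eqref{eq:main} and \eqref{eq:small} give
\[
\|r_{k+1}\|\le\big(q\bar q^{\,k}+(\bar q-q)\bar q^{\,k}\big)\|r_0\|=\bar q^{\,k+1}\|r_0\|.
\]
Since $W_2(\rho_{k+1},\rho_*)\le D\delta$, the other half of \eqref{eq:linear} follows from \eqref{eq:equiv}. Lemma~\ref{lem:root} with $l=1$ gives the asymptotic factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ram}}\label{app:ram}

Here $s\ge n$ is an integer and $v$ is a smooth gradient field with $|v|_{n+1}$ small, so that $T=\Id+v$ is a diffeomorphism. Constants may change from line to line, but those called $A$ never depend on $s$. We write $\|\cdot\|_*$ for the norm of $L^2(\rho_*)$ and $T^*f=(f\circ T)\det\nabla T$. Note that $|\cdot|_n$ dominates the $C^1$ norm.

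We use the classical Gagliardo--Nirenberg and Moser inequalities \cite[Chapter 13, Section 3]{taylor}:
\begin{gather*}
\|\nabla^jf\|_{L^{2k/j}}\le C_k\|f\|_\infty^{1-j/k}|f|_k^{j/k}\quad(1\le j\le k),\\
|fg|_s\le C_s(\|f\|_\infty|g|_s+|f|_s\|g\|_\infty),\qquad|\Theta(\cdot,f)|_s\le C_s|f|_s .
\end{gather*}
In the last one $\|f\|_\infty\le1$, and $\Theta$ is a fixed smooth function with $\Theta(\cdot,0)=0$.

\begin{lemma}\label{lem:tools}
Let $Q(x,z)$ be smooth and vanish to second order at $z=0$. Let $M(x)$ be a fixed smooth field of symmetric positive definite matrices. Then
\begin{gather}
|Q(\cdot,v,\nabla v)|_s\le C_s|v|_{n+1}|v|_{s+1},\label{eq:T1}\\
\big||T^*f|_s-|f|_s\big|\le C_s\big(|v|_{n+1}|f|_s+|f|_n|v|_{s+1}\big),\label{eq:T2}\\
|\Div(Mv)|_s\le A|v|_{s+1}+C_s|v|_0,\qquad|v|_{s+1}\le A|\Div(Mv)|_s+C_s|v|_0,\label{eq:T3}
\end{gather}
and $|v|_0\le C|\Div(Mv)|_{-1}$.
\end{lemma}

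\begin{proof}
For \eqref{eq:T1}, write $Q=\sum_iz_i\Theta_i(x,z)$ with $\Theta_i(\cdot,0)=0$ and use the Moser inequalities.

For \eqref{eq:T2}, let $1\le|\alpha|\le s$. By the chain rule, $\partial^\alpha(f\circ T)-(\partial^\alpha f)\circ T$ is a sum of products. Each consists of one derivative of $\nabla f$, composed with $T$, and at least one derivative of $\nabla v$. The orders of these derivatives, which may be zero, add up to $|\alpha|-1$. H\"older's inequality, a change of variables and the Gagliardo--Nirenberg inequality bound its $L^2$ norm by $C_s(\|\nabla v\|_\infty|f|_s+\|\nabla f\|_\infty|v|_{s+1})$. Composition with $T$ changes $L^2$ norms by a factor $1+\cO(\|\nabla v\|_\infty)$, and $|f|_s^2$ is a positive combination of the $\|\partial^\alpha f\|_{L^2}^2$. This proves \eqref{eq:T2} with $f\circ T$ in place of $T^*f$. The product inequality bounds the remaining term $(f\circ T)(\det\nabla T-1)$.

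For $s=0$, \eqref{eq:T3} consists of the product rule and the elliptic $H^2$ estimate. Apply these to the gradient field $(1-\Delta)^{s/2}v$. The commutator with $M$ contributes at most $C_s|v|_s$. By interpolation this is at most $\epsilon|v|_{s+1}+C_{s,\epsilon}|v|_0$ for any $\epsilon>0$, which proves \eqref{eq:T3}. The last claim is the energy estimate.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\rho=\rho_*+h$ and $\rho'=\Exp_\rho(v)=\rho_*+h'$. If $|h|_n+|v|_{n+1}$ is below a threshold depending on $s$, then
\begin{align}
|h'|_s&\le A(|h|_s+|v|_{s+1})+C_s(|h|_n+|v|_{n+1}),\label{eq:E1}\\
|v|_{s+1}&\le A(|h|_s+|h'|_s)+C_s(|h|_n+|h'|_n),\label{eq:E2}\\
\|e(\rho')-e(\rho)-v\|_*&\le C(|h|_n+|v|_{n+1})^2.\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
We have $T^*\rho'=\rho$ and $T^*\rho_*=\rho_*+\Div(\rho_*v)+Q(\cdot,v,\nabla v)$, with $Q$ as in Lemma~\ref{lem:tools}. Thus
\begin{equation}\label{eq:MA}
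T^*h'=h-\Div(\rho_*v)-Q(\cdot,v,\nabla v).
\end{equation}
Use Lemma~\ref{lem:tools} first with $s=n$, and absorb the small terms. This gives $|h'|_n\le C(|h|_n+|v|_{n+1})$. It also gives $|v|_{n+1}\le C|\Div(\rho_*v)|_n$, and hence $|v|_{n+1}\le C(|h|_n+|h'|_n)$.

For general $s$, the factors $C_s|v|_{n+1}$ and $C_s|h'|_n$ in \eqref{eq:T1} and \eqref{eq:T2} are now as small as we wish once the threshold is small. Then \eqref{eq:MA} and the two inequalities in \eqref{eq:T3} give \eqref{eq:E1} and \eqref{eq:E2}.

Finally, \eqref{eq:MA} implies
\[
-\Div\big(\rho_*(e(\rho')-e(\rho)-v)\big)=h'-T^*h'-Q .
\]
The right side is bounded pointwise by $C(\|h'\|_{C^1}+\|v\|_{C^1})\|v\|_{C^1}$. The energy estimate gives \eqref{eq:E3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
Put $h_k=\rho_k-\rho_*$ and $e_k=e(\rho_k)$, and define
\[
b_k=\|(\Id-J)e_k\|_*,\qquad N_k=\max_{0\le i\le m_k}|h_{k-i}|_n,\qquad
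H_k=\max\Big\{\max_{j\le k}|h_j|_s,\ \max_{j<k}|v_j|_{s+1}\Big\}.
\]
The quantities $b_k$, $\|e_k\|_*$ and $|h_k|_{-1}$ are comparable. In Steps 1 and 2 we assume that $N_k$ and the norms $|v_j|_{n+1}$, $j<k$, are below a threshold depending on $s$. Step 3 justifies this by induction.

\emph{Step 1: the weak norm.}
Take $s=n$ in \eqref{eq:E2} and \eqref{eq:B2}. The stored steps and residuals are then $\cO(N_k)$ in $|\cdot|_{n+1}$. So $|v_k|_{n+1}\le CN_k$. Hence $\rho_{k+1}$ is smooth and positive, and $|h_{k+1}|_n\le CN_k$ by \eqref{eq:E1}.

By \eqref{eq:B1} and \eqref{eq:E3}, for $k-m_k\le j\le k$,
\[
\Delta r_j=(J-\Id)\Delta e_j+\cO(N_k^2)=(J-\Id)v_j+\cO(N_k^2)\quad\text{in }\|\cdot\|_* .
\]
Take $j=k$, insert \eqref{eq:ram}, and use the same relation for $j<k$. The result is
\begin{equation}\label{eq:rec}
r_{k+1}=\big((1-\beta_k)\Id+\beta_kJ\big)\bar r_k+\cO(N_k^2).
\end{equation}
The norms of $L^2(\rho_j)$ and $L^2(\rho_*)$ differ by a factor $1+\cO(|h_j|_n)$. Therefore
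\begin{equation}\label{eq:weak}
\|r_{k+1}\|\le\theta_kq_k\|r_k\|+CN_k^2,\qquad\big|\|r_j\|-b_j\big|\le C|h_j|_n^2,\qquad b_{k+1}\le qb_k+CN_k^2 .
\end{equation}

\emph{Step 2: the strong norm.}
By \eqref{eq:ram} and \eqref{eq:B2}, $|v_k|_{s+1}\le\Lambda(1+A)H_k+C_sN_k$. With \eqref{eq:E1} this gives
\begin{equation}\label{eq:strong}
H_{k+1}\le A_1H_k+C_sN_k,
\end{equation}
where $A_1\ge1$ does not depend on $s$.

\emph{Step 3: interpolation.}
Fix $\bar q\in(q,1)$ and let $\chi=\log(2A_1)/\log(1/\bar q)$. Choose $s$ so large that $\vartheta=(n+1)/(s+1)$ satisfies $\vartheta(1+\chi)\le\varepsilon/2$. We claim that for a sufficiently small $\delta'\in(0,1)$ and all $j$,
\begin{equation}\label{eq:ind}
b_j\le\delta'\bar q^{\,j},\qquad H_j\le(2A_1)^j .
\end{equation}
For $j=0$ this holds if $\delta$ is small in terms of $\delta'$. Suppose it holds for $j\le k$. If $b_j>0$, then $(2A_1)^j=\bar q^{\,-j\chi}\le b_j^{-\chi}$. So for all $j\le k$,
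\begin{equation}\label{eq:interp}
|h_j|_n\le|h_j|_{-1}^{1-\vartheta}|h_j|_s^{\vartheta}\le Cb_j^{1-\vartheta(1+\chi)}\le Cb_j^{1-\varepsilon/2}.
\end{equation}
In particular $N_j\le C\sqrt{\delta'}$. Together with the bounds $|v_j|_{n+1}\le CN_j$ from the earlier steps, this meets the thresholds of Steps 1 and 2.

For small $\delta'$ we have $C_sN_k\le1$, so \eqref{eq:strong} gives $H_{k+1}\le(2A_1)^{k+1}$. By \eqref{eq:weak} and \eqref{eq:interp},
\[
b_{k+1}\le q\delta'\bar q^{\,k}+C(\delta'\bar q^{\,k-m})^{2-\varepsilon}\le\delta'\bar q^{\,k+1},
\]
provided that $C(\delta')^{1-\varepsilon}\bar q^{\,-2m}\le\bar q-q$. This proves \eqref{eq:ind}.

By \eqref{eq:weak} and \eqref{eq:interp}, $\frac12b_j\le\|r_j\|\le2b_j$ for small $\delta'$. So $N_k^2\le C\hat r_k^{\,2-\varepsilon}$, which gives the first estimate in \eqref{eq:ramest}. The Benamou--Brenier formula for the path $\rho_*+uh_k$, $0\le u\le1$, gives $W_2(\rho_k,\rho_*)\le C\|e_k\|_*\le C\|r_k\|$. The remaining claims follow from \eqref{eq:ind}, \eqref{eq:interp} and Lemma~\ref{lem:root}.
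\end{proof}

\begin{remark}[RAM on Gaussians]\label{rem:bw}
On the Bures--Wasserstein manifold define $e(\Sigma)$ by $e\Sigma_*+\Sigma_*e=\Sigma-\Sigma_*$, and let every $|\cdot|_s$ be the Frobenius norm. Lemma~\ref{lem:exp} is then immediate from $\Exp_\Sigma(v)=(\Id+v)\Sigma(\Id+v)$. A $C^1$ vector transport changes each stored vector by $\cO(N_k^2)$, so Step 1 is unaffected. Step 2 is not needed, and \eqref{eq:interp} holds with $\varepsilon=0$ because all norms are equivalent. Thus \eqref{eq:aeo} and local linear convergence follow from \eqref{eq:B1} alone, for all $\beta_k\in(0,1]$ bounded away from zero.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:fast}}\label{app:fast}

We may assume that the iteration does not stop. All asymptotic notation refers to $k\to\infty$. By \eqref{eq:main} or \eqref{eq:ramest}, $\hat r_{k+j}=\cO(\hat r_k)$ for fixed $j$. We first show that
\begin{equation}\label{eq:shadow}
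r_{i+1}=\bJ\bar r_i+o(\hat r_k)\qquad(k\le i<k+l)
\end{equation}
for one operator $\bJ$, depending on $k$, with $\|\bJ\|\le\kappa$ and $\|p(\bJ)\|\le\eta\kappa^l$. For RAM this is \eqref{eq:rec} with $\bJ=J$.

For WAM let $t=2\hat r_k/(1-\kappa)$. By \eqref{eq:small} and \eqref{eq:main}, $\hat r_k$ is nonincreasing. So for large $k$, Steps 1 and 2 of Appendix~\ref{app:main} apply to the longer window $k-m,\dots,k+l$, with $2m$ in place of $m$. They give one $Z$ with
\[
Y_i=Z+a_i(Z)+o(t),\qquad r_i=(\bJ-\Id)V_i+o(t),\qquad\bJ=\iota_ZJ\iota_Z^* .
\]
This $\bJ$ is the orthogonal sum of a copy of $J$ and a zero operator, so it has the required bounds.

Since $\beta_i=1$, we have $X_i^+=\sum_j\alpha_jY_j=Z+\bar a(Z)+o(t)$. Here $\bar a=\sum_j\alpha_ja_j$ is regular, with $\|\bar a\|\le\Lambda t$ and $\Lip(\bar a)=o(1)$. In particular $W_2(\rho_{i+1},\Exp\bar a)=o(t)$. Theorem~\ref{thm:flat} therefore applies to the chain $Y_{k-m},\dots,Y_{i+1},X_{i+1}$. We use it with the same $Z$, with $(2m+1,\Lambda t)$ in place of $(m,t)$, and with some $\ell=o(1)$. It gives
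\[
X_{i+1}=Z+\bar a(Z)+o(t)=X_i^++o(t).
\]
Now \eqref{eq:shadow} follows from \eqref{eq:plus}.

The rest is the argument of \cite[Theorem 3.1]{lz} with error terms. By Lemma~\ref{lem:root} it suffices to prove
\[
\|r_{k+l+1}\|\le c\kappa^{l+1}\|r_k\|+o(\hat r_k).
\]
Suppose that along a subsequence the left side exceeds $c\kappa^{l+1}\|r_k\|+\epsilon\hat r_k$, for some $\epsilon>0$. The one-step estimate gives $\|r_{k+l+1}\|\le\kappa^{l+1}\|r_k\|+o(\hat r_k)$. So $\hat r_k=\cO(\|r_k\|)$ along the subsequence. Divide all vectors by $\|r_k\|$. The errors become $o(1)$, and along a further subsequence $\kappa^{-l-1}\|r_{k+l+1}\|\to u\in(c,1]$.

Let $d_i=r_i-\bar r_i$. The vector $\bar r_i$ has least norm in a convex set that contains $r_i$, so $\|d_i\|^2\le\|r_i\|^2-\|\bar r_i\|^2$. For RAM the norms at different steps agree up to factors $1+o(1)$. Using $\|r_{i+1}\|\le\kappa\|\bar r_i\|+o(1)$ and telescoping, we get
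\[
\sum_{i=0}^{l-1}\kappa^{-2i}\|d_{k+i}\|^2\le1-u^2+o(1).
\]
By \eqref{eq:shadow}, $r_{k+j}=\bJ^jr_k-\sum_{i<j}\bJ^{j-i}d_{k+i}+o(1)$ for $j\le l$. The combination $\sum_jp_jr_{k+j}$ is feasible at step $k+l$, with $\gamma_{k+j}=p_0+\dots+p_j$. The Cauchy--Schwarz inequality now gives
\[
\kappa^lu-o(1)\le\|\bar r_{k+l}\|\le\Big\|\sum_jp_jr_{k+j}\Big\|\le\kappa^l\big(\eta+\sigma\sqrt{1-u^2}\big)+o(1).
\]
Thus $u\le c$, a contradiction. \qed

\subsection{Differentials of the operators}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $W_2(\rho,\rho_*)\le t\le t_0$ and $\Sigma=\int xx^\top\dd\rho$. Replacing a coupling by the centered Gaussian with the same second moments shows that $W_2(\Sigma,\Sigma_*)\le t$.

Let $P$ be the orthogonal projection of $\Tan$ onto the symmetric linear fields. Such a field $a$ is the gradient of a quadratic form, and $\Lip(a)\le\|a\|/\sqrt\lambda$. Quadratic forms have the same integral under $\rho$ and $\mathcal N(0,\Sigma)$. So \eqref{eq:taylor} gives $\|P\Log\rho-\Log\Sigma\|\le t^2/\sqrt\lambda$. This proves (a) for the finite-rank operator $J=J_0P$. For $\|v\|\le t$, both $Jv$ and $J^*v$ are symmetric linear fields with Lipschitz constant at most $\kappa t/\sqrt\lambda$. This proves (b).
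\end{proof}

The next lemma converts an expansion of densities into an expansion in $W_2$. Suppose that $\rho_*$ satisfies the Poincar\'e inequality $\lambda\operatorname{Var}_{\rho_*}(g)\le\|\nabla g\|^2$ for some $\lambda>0$. For $f\in L^2(\rho_*)$ of mean zero, the Riesz theorem gives $\mathsf Sf\in\Tan$ with $\langle\nabla g,\mathsf Sf\rangle=\int gf\dd\rho_*$ for all $g\in C_c^\infty$. We have $\|\mathsf S\|\le\lambda^{-1/2}$.

\begin{lemma}\label{lem:density}
Let $\rho_*$ satisfy a Poincar\'e inequality. Let $\mathsf B:\Tan\to L^\infty(\rho_*)$ be bounded and linear, with values of mean zero. Suppose that $G(\rho)=(1+f_\rho)\rho_*$ near $\rho_*$, where
\[
\|f_\rho-\mathsf B\Log\rho\|_\infty\le CW_2^2(\rho,\rho_*).
\]
Then $J=\mathsf S\mathsf B$ is compact. If $\omega_0$ is nondecreasing, tends to zero at zero and satisfies (b), then $C'(t+\omega_0(t))$ is a modulus of $G$ for some $C'$ and small $t$.
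\end{lemma}

\begin{proof}
Let $u_1,\dots,u_N\in\Tan$ be orthonormal. Almost everywhere, $|\sum_jc_j\mathsf Bu_j|\le\|\mathsf B\||c|$ for all rational vectors $c$, and so $\sum_j|\mathsf Bu_j|^2\le\|\mathsf B\|^2$. Hence $\mathsf B$ is Hilbert--Schmidt as a map into $L^2(\rho_*)$, and $J$ is compact.

Let $W_2(\rho,\rho_*)\le t$ and $f=f_\rho$. For small $t$ we have $\|f\|_\infty\le Ct\le\frac12$. By (b) there is a regular field $a$ with $\Lip(a)\le\omega_0(t)$ and $\|a-J\Log\rho\|\le t\omega_0(t)$. Then $\|a-\mathsf Sf\|\le t\omega_0(t)+Ct^2$.

Following \cite{dm}, consider $\mu_u=(1+uf)\rho_*$ for $u\in[0,1]$. This curve solves the continuity equation with the square-integrable velocity $w_u=\mathsf Sf/(1+uf)$. By the superposition principle \cite[Theorem 8.2.1]{ags}, there is a random absolutely continuous curve with $\zeta_u\sim\mu_u$ and $\dot\zeta_u=w_u(\zeta_u)$. Since $\mu_u\le2\rho_*$,
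\[
\|\zeta_u-\zeta_0\|\le Ct,\qquad\|w_u(\zeta_u)-a(\zeta_u)\|\le Ct(t+\omega_0(t)),\qquad\|a(\zeta_u)-a(\zeta_0)\|\le Ct\omega_0(t).
\]
Integration in $u$ gives
\[
W_2(G(\rho),\Exp a)\le\|\zeta_1-\zeta_0-a(\zeta_0)\|\le Ct(t+\omega_0(t)),
\]
and (a) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:langevin}]
Let $P_t$ be the Markov semigroup and $\mathcal A=\Delta-\nabla U\cdot\nabla$ its generator. We first show that on $\R^d$
\begin{equation}\label{eq:ultra}
\|P_\tau g\|_{C_b^2}\le C\|g\|_{L^1(\rho_*)} .
\end{equation}
The hypotheses imply that $\nabla^2U$ is bounded below and that $x\cdot\nabla U(x)\ge c'|x|^{2+b}-C'$. Under these two conditions $P_t:L^2(\rho_*)\to L^\infty$ is bounded for every $t>0$ \cite{rw}. By symmetry, so is $P_t:L^1(\rho_*)\to L^2(\rho_*)$. In particular $P_t$ is Hilbert--Schmidt, so the spectral gap $\lambda$ is a positive eigenvalue of $-\mathcal A$.

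Write $X_t$ for the stochastic flow as a function of its starting point, and let $I_t=\int_0^t|X_u|^b\dd u$. The variational equations give $\|\nabla X_t\|\le e^{Ct-cI_t}$. For $t\le\tau$ they then give
\[
\|\nabla^2X_t\|\le C_\tau\int_0^t(1+|X_u|^b)e^{-2cI_u}\dd u\le C_\tau\Big(\tau+\frac1{2c}\Big).
\]
Both bounds are deterministic and uniform in the starting point. The Bismut--Elworthy--Li formula \cite{el} reads
\[
\partial_jP_tg=\frac1{\sqrt2\,t}\,\E\Big[g(X_t)\int_0^t\partial_jX_u\cdot\mathrm dB_u\Big].
\]
It shows that $P_t:L^\infty\to C_b^1$ is bounded. Differentiating it once shows that $P_t:C_b^1\to C_b^2$ is bounded. Composing the four mapping properties with $t=\tau/4$ proves \eqref{eq:ultra}.

By \eqref{eq:ultra} and duality, the identity $\int g\,\mathsf Bv\dd\rho_*=\langle\nabla P_\tau g,v\rangle$ defines a bounded operator $\mathsf B:\Tan\to L^\infty$. Taking $g=1$ shows that its values have mean zero. Apply \eqref{eq:taylor} with $\phi=P_\tau g$ for bounded $g$:
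\[
\Big|\int g\dd(G(\rho)-\rho_*)-\int g\,\mathsf B\Log\rho\dd\rho_*\Big|\le C\|g\|_{L^1(\rho_*)}W_2^2(\rho,\rho_*).
\]
So Lemma~\ref{lem:density} applies, and $J^*\nabla g=\nabla P_\tau g$ for $g\in C_c^\infty$.

The form $\langle\nabla P_\tau g,\nabla g'\rangle=-\int P_\tau g\,\mathcal Ag'\dd\rho_*$ is symmetric. By the spectral theorem, its value at $g'=g$ lies between $0$ and $e^{-\lambda\tau}\|\nabla g\|^2$. Hence $J=J^*$ and $0\preceq J\preceq e^{-\lambda\tau}\Id$. By \eqref{eq:ultra} and the Poincar\'e inequality, $\|J\nabla g\|_{C_b^1}\le C\|\nabla g\|$. By density, $Jv$ is regular with $\Lip(Jv)\le C\|v\|$ for every $v\in\Tan$. So we may take $\omega_0(t)=Ct$.

An eigenfunction $g$ belonging to $\lambda$ has mean zero, and it is Lipschitz by \eqref{eq:ultra}. The statement on the Picard iteration follows from
\[
e^{-k\lambda\tau}\Big|\int g\dd\rho_0\Big|=\Big|\int g\dd G^k(\rho_0)\Big|\le\Lip(g)\,W_2(G^k(\rho_0),\rho_*).
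\]

On $\mathbb T^d$, let $h=\rho-\rho_*$ and $h'=G(\rho)-\rho_*$. Parabolic smoothing gives $|h'|_s\le C_s|h|_0$ for all $s$. The map $(v,\nu)\mapsto(\Id+v)^*\nu$ is $C^1$ from gradient fields in $H^{n+1}$ and densities in $C^{n+2}$ to functions in $H^n$ of integral one. Its derivative in $v$ at $(0,\rho_*)$ is $v\mapsto\Div(\rho_*v)$, an isomorphism onto the functions of mean zero. The implicit function theorem gives a small gradient field $v$ with $G(\rho)=\Exp_\rho(v)$. The map $\Id+v$ is the gradient of a convex function, so it is the optimal map. Optimal maps between smooth positive periodic densities are smooth diffeomorphisms \cite{cordero}. We set $F(\rho)=-v$.

Now \eqref{eq:E2} gives \eqref{eq:B2}. If $e(\rho)=\nabla g$, then $h=-\rho_*\mathcal Ag$ and $h'=-\rho_*\mathcal AP_\tau g$, so $e(G(\rho))=\nabla P_\tau g$. Thus \eqref{eq:E3} gives \eqref{eq:B1} with $J\nabla g=\nabla P_\tau g$. The bounds on $J$ follow from the spectral theorem as before.
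\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Every $\nu=G(\rho)$ has a $(\lambda-\mu)$-convex potential. Such a measure satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities \cite{bgl}. The last two give $W_2(\nu',\nu)\le(\lambda-\mu)^{-1}\|\nabla\log(\nu'/\nu)\|_{L^2(\nu')}$. Hence
\[
W_2(G(\rho),G(\rho'))\le\frac{\|\nabla\Psi*(\rho-\rho')\|_\infty}{\lambda-\mu}\le\frac{\mu}{\lambda-\mu}W_2(\rho,\rho'),
\]
and $G$ has a unique fixed point $\rho_*$.

Let $(\mathsf B_0v)(y)=\langle\nabla\Psi(y-\cdot),v\rangle$, which defines a bounded map into $L^\infty$. By \eqref{eq:taylor}, uniformly on $\R^d$,
\[
-\Psi*(\rho-\rho_*)=\mathsf B_0\Log\rho+\cO(W_2^2(\rho,\rho_*)).
\]
Since $G(\rho)\propto e^{-\Psi*(\rho-\rho_*)}\rho_*$, Lemma~\ref{lem:density} applies with $\mathsf Bv=\mathsf B_0v-\int\mathsf B_0v\dd\rho_*$. Lemma~\ref{lem:modulus} gives $\|J\|\le\kappa$.
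\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bary}]
We linearize the Monge--Amp\`ere equation, as is done for entropic barycenters in \cite{cek}. The maps $T_i=T_{\rho_*}^{\nu_i}$ are smooth with $\nabla T_i\succ0$ \cite{cordero}, and $\sum_i\pi_iT_i=\Id$. Let $h=\rho-\rho_*$. For a gradient field $w_i$, the equation $(T_i+w_i)^*\nu_i=\rho$ reads
\begin{equation}\label{eq:bary}
\Div\big(\rho_*(\nabla T_i)^{-1}w_i\big)+Q_i(\cdot,w_i,\nabla w_i)=h,
\end{equation}
where $Q_i$ vanishes to second order. The left side is a smooth map from gradient fields in $H^{n+1}$ to functions in $H^n$ of mean zero, and its derivative at zero is invertible. So for small $|h|_n$ there is a solution with $|w_i|_{n+1}\le C|h|_n$. Since $\nabla T_i+\nabla w_i\succ0$, the map $T_i+w_i$ is optimal from $\rho$ to $\nu_i$, and hence smooth. Thus $F(\rho)=-\sum_i\pi_iw_i$.

By \eqref{eq:T1} and \eqref{eq:T3},
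\[
|w_i|_{s+1}\le A|h|_s+C_s|h|_n|w_i|_{s+1}+C_s|h|_n .
\]
For small $|h|_n$ the middle term can be absorbed, which proves \eqref{eq:B2}.

Define $K_i$ on $\Tan$ by $\langle K_iw,w'\rangle=\int(\nabla T_i)^{-1}w\cdot w'\dd\rho_*$. It is self-adjoint and coercive, with $K_i\preceq\lambda_i^{-1}\Id$. Testing \eqref{eq:bary} against smooth functions gives $\|K_iw_i+e(\rho)\|_*\le C|h|_n^2$. So \eqref{eq:B1} holds with
\[
\Id-J=\sum_i\pi_iK_i^{-1}\succeq\Big(\sum_i\pi_i\lambda_i\Big)\Id .
\]
Finally, for $v\in\Tan$, maximizing pointwise instead of over $\Tan$ gives
\[
\langle K_i^{-1}v,v\rangle=\sup_{w\in\Tan}\int\big(2v\cdot w-(\nabla T_i)^{-1}w\cdot w\big)\dd\rho_*\le\int(\nabla T_i)v\cdot v\dd\rho_* .
\]
Since $\sum_i\pi_i\nabla T_i=\Id$, summation over $i$ yields $J\succeq0$.
\end{proof}

\end{document}
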